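# Convex Regression on Every Convex Body

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the minimax risk of estimating a bounded convex function from $n$ noisy values at uniform random points of an arbitrary convex body $K\subset\mathbb R^d$. Up to factors depending only on $d$, the risk is $n^{-4/(d+4)}$ times the supremum, over bounded convex $f$, of $\int(\det\nabla^2f)^{2/(d+4)}$ taken over a floating body of $K$. We obtain a corresponding description of the metric entropy in every $L^p$. It follows that the risk on smooth planar domains has order $n^{-2/3}(\log n)^{1/3}$, and that the entropy at the critical exponent $p=d/(d-1)$ has order $\epsilon^{-d/2}\sqrt{\log(1/\epsilon)}$. Both orders lie strictly between the previous upper and lower bounds. We also find the optimal dependence on the complexity of a polytopal domain, and give an estimator that runs in time $n^{O(d)}$, does not know $K$, and is within a factor $O((\log n)^{4/(d+4)})$ of minimax on every body.

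## 1 Introduction

Learning a convex function from noisy samples is a basic problem of shape-constrained regression, and its difficulty is known to depend on the shape of the domain. Let $K\subset\mathbb R^d$ be a convex body of volume one, and let $\mathcal F$ be the class of convex functions $K\to[0,1]$. We observe $Y_i=f(X_i)+\xi_i$ for $i=1,\dots,n$, where the $X_i$ are uniform on $K$, the $\xi_i$ are standard Gaussian, and all are independent. The minimax risk is
$$R_n(K)=\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E\|\hat f-f\|_{L^2(K)}^2 .$$
It is closely tied to the metric entropy $H_p(\epsilon)$, the logarithm of the number of $L^p(K)$-balls of radius $\epsilon$ needed to cover $\mathcal F$.

For uniformly Lipschitz convex functions the entropy has order $\epsilon^{-d/2}$ on any body [Bro76]. Without a Lipschitz bound, this order persists on boxes [GS13] and on polytopes [GW17]. Gao and Wellner [GW17] showed that on the ball it rises to $\epsilon^{-(d-1)p/2}$ when $p>d/(d-1)$. At $p=d/(d-1)$ their lower and upper bounds are $\epsilon^{-d/2}$ and $\epsilon^{-d/2}\log^{(d+1)/2}(1/\epsilon)$. Han and Wellner [HW16] showed that the risk on a polytope made of $k$ simplices is between $n^{-4/(d+4)}$ and $(k/n)^{4/(d+4)}$. On smooth bodies they obtained the order $n^{-2/(d+1)}$ for $d\ge3$, and the bounds $n^{-2/3}$ and $n^{-2/3}\log n$ for $d=2$. Both papers give upper bounds for general bodies through approximation by simplices, without matching lower bounds. Later work showed that least squares is optimal on the ball in high dimension [KDR19] but suboptimal on polytopes for $d\geq 5$ [KGGS20]. Kur and Putterman [KP22] gave an estimator for polytopes that runs in time $n^{O(d)}$ and is optimal up to logarithmic factors.

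This paper gives one formula for the risk that holds on all convex bodies, with constants that do not depend on the body. We cover the graph of $f$ by Macbeath regions of its epigraph at every scale. The John ellipsoid of each region can be described relative to one at the next coarser scale with a bounded number of bits, so the number of regions bounds the entropy with no logarithmic loss. The same regions yield a hypercube of hard instances, and their number is measured by the Hessian determinant. The power of the determinant that appears is familiar from piecewise linear approximation of a fixed smooth function [CSX07].

**Notation:** The positive constants $C$ and $c$, and those implied by $\asymp$, depend only on $d$ and $p$ and may change between occurrences. Statements about risk use $p=2$ and assume $n\ge C$. We write $|A|$ for volume, $\#A$ for cardinality and $B$ for the Euclidean unit ball. Hessians of convex functions are taken almost everywhere, in the sense of Alexandrov. We put
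$$v(x)=|K\cap(2x-K)|,\qquad K_t=\{x\in K: v(x)\ge t\},\qquad w(u)=|\{x\in K: v(x)\le u\}| .$$
The set $K_t$ is Macbeath's version of the floating body [Mac52, BL88].

We prove the following four theorems in Section 3.

**Theorem 1:** For every convex body $K$ of volume one,
$$R_n(K)\asymp n^{-4/(d+4)}\,\sup_{f\in\mathcal F}\int_{K_{1/n}}(\det\nabla^2f)^{2/(d+4)}\,dx .$$
Moreover,
$$c\sup_{u\ge1/n}\frac{w(u)}{(nu)^{4/(d+4)}}\le R_n(K)\le C\int_{1/n}^\infty\frac{w(u)}{(nu)^{4/(d+4)}}\,\frac{du}{u}.$$

**Theorem 2:** If $d=2$, then $R_n(K)\le Cn^{-2/3}(\log n)^{1/3}$. If $d\ge2$ and $p=d/(d-1)$, then $H_p(\epsilon)\le C\epsilon^{-d/2}\sqrt{\log(1/\epsilon)}$ for $\epsilon\le c$. When $K$ has $C^2$ boundary, both bounds are attained, as $n\to\infty$ and $\epsilon\to0$, up to a factor depending on $K$.

**Theorem 3:** For $k\ge2$, let $\mathcal P_k$ be the class of polytopes of volume one that can be triangulated with at most $k$ simplices. Then
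$$\sup_{K\in\mathcal P_k}R_n(K)\asymp\begin{cases}n^{-2/3}\,(\log\min\{k,n\})^{1/3},&d=2,\\[2pt] \min\Big\{n^{-\frac4{d+4}}\,k^{\frac{2(d-2)}{(d-1)(d+4)}},\ n^{-\frac2{d+1}}\Big\},&d\ge3.\end{cases}$$

**Theorem 4:** For every $K$ and every $f\in\mathcal F$, the output of Algorithm 2.1 satisfies $\mathbb E\|\hat f-f\|_2^2\le C(\log n)^{4/(d+4)}R_n(K)$.

The two explicit bounds in Theorem 1 differ by at most a factor $C\log n$. If $w(u)\asymp u^\gamma$ on $(0,1]$ with $\gamma\ne4/(d+4)$, both have order $n^{-\min\{\gamma,\,4/(d+4)\}}$.

## 2 Macbeath Regions of the Epigraph

This section sets up the local geometry used throughout, first for a general convex set and then for an epigraph. It ends with the estimator of Theorem 4.

### 2.1 John's Ellipsoid and Caps

We use the symmetric case of John's theorem; see [Bal92].

**Theorem 2.1 (John).** *An origin-symmetric convex body $M\subset\mathbb R^D$ contains a unique ellipsoid $J$ of maximal volume, and $M\subset\sqrt D\,J$. If $J=B$, there are unit vectors $u_i\in\partial M$ and weights $c_i>0$ with $\sum_ic_iu_iu_i^T=I$, and hence $\sum_ic_i=D$.*

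Without symmetry, a body lies in the dilate of its John ellipsoid by the factor $D$ about the center.

Let $E\subset\mathbb R^D$ be a closed convex set that has interior points and contains no line. For $z\in\operatorname{int}E$, let
$$M(z)=(E-z)\cap(z-E).$$
The set $z+M(z)$ is the Macbeath region of $E$ at $z$. Let $J(z)$ be the John ellipsoid of $M(z)$, and let $\|\cdot\|_z$ be the norm with unit ball $J(z)$. If an affine function $\psi$ is nonnegative on $E$, its linear part is at most $\psi(z)$ in absolute value on $M(z)$. Therefore
$$(1-\lambda)\psi(z)\le\psi\le(1+\lambda)\psi(z)\quad\text{on }z+\lambda M(z). \tag{2.1}$$

The next two statements are classical in substance [ELR70]; see also [AM18].

**Lemma 2.2.** *If $z'\in z+\lambda M(z)$ with $0\le\lambda<1$, then $(1-\lambda)M(z)\subset M(z')\subset(1+\lambda)M(z)$.*

*Proof.* Write $z'=z+\lambda u$ with $u\in M(z)$. For $h\in M(z)$,
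$$z'\pm(1-\lambda)h=\lambda(z+u)+(1-\lambda)(z\pm h)\in E.$$
For $h\in M(z')$,
$$z\pm\frac h{1+\lambda}=\frac{(z'\pm h)+\lambda(z-u)}{1+\lambda}\in E.\qquad\blacksquare$$

From now on $\eta=1/10$.

**Corollary 2.3.** *If $z+\eta M(z)$ meets $z'+\eta M(z')$, then*
$$z'\in z+\tfrac14M(z),\qquad M(z')\subset2M(z),\qquad z+\eta M(z)\subset z'+M(z').$$

*Proof.* Applying Lemma 2.2 twice at a common point gives $M(z')\subset\frac{11}9M(z)$, so $z'-z\in\frac29M(z)$. The third claim follows from the first two with $z$ and $z'$ exchanged. ∎

We also need a cap of $E$ comparable to $M(z)$. Such caps are usually obtained by minimizing volume [BL88]. We construct one from the one-sided constraints at the contact points of $J(z)$, which Gustafson and Narayanan [GN18] use to compare the norms $\|\cdot\|_z$ at nearby points.

**Lemma 2.4.** *For each $z\in\operatorname{int}E$ there is an affine function $\phi_z$, nonnegative on $E$, with $\phi_z(z)=1$ and*
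$$\|z'-z\|_z\le D\,(1+\phi_z(z'))\quad\text{for all }z'\in E. \tag{2.2}$$
*Consequently, if $z'\in\operatorname{int}E$ and $\phi_z(z')\le A$, then*
$$z'+M(z')\subset z+D(1+2A)\,M(z). \tag{2.3}$$

*Proof.* Choose coordinates with $z=0$ and $J(z)=B$, and take $u_i,c_i$ from Theorem 2.1. One of $\pm u_i$ lies on $\partial E$, and we may assume it is $u_i$. A hyperplane supporting $E$ at $u_i$ also supports $B$, so $b_i(h)=1-\langle u_i,h\rangle$ is nonnegative on $E$. Put $\phi_z=D^{-1}\sum_ic_ib_i$. For $h\in E$ we have $|\langle u_i,h\rangle|\le1+b_i(h)$, and so
$$|h|^2=\sum_ic_i\langle u_i,h\rangle^2\le|h|\sum_ic_i(1+b_i(h))=|h|\,D\,(1+\phi_z(h)).$$
This is (2.2). By (2.1), $\phi_z\le2A$ on $z'+M(z')$, which gives (2.3). ∎

### 2.2 The Epigraph

Fix $1\le p<\infty$ and $f\in\mathcal F$. After changing $f$ on $\partial K$, we may assume that its epigraph
$$E=\{(x,y):x\in K,\ y\ge f(x)\}\subset\mathbb R^{d+1}$$
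is closed. We apply Section 2.1 to this set, with $D=d+1$. Let $U=\{(x,y)\in\operatorname{int}E:y\le2\}$. This set is convex, and $z+M(z)\subset K\times[0,4]$ for all $z\in U$.

For $A\subset\mathbb R^{d+1}$, let $A_x$ be its vertical fiber over $x$, and define its *mass* by
$$\mu(A)=\int_{\mathbb R^d}|A_x|^p\,dx .$$
Mass is monotone, translation invariant and homogeneous of degree $d+p$. Since $p\ge1$, it is superadditive on disjoint sets.

A point $z=(x,f(x)+s)\in\operatorname{int}E$ has *height* $s(z)=s$. We write $m(z)=m(x,s)=\mu(M(z))$. Let $\Delta_uf(x)=f(x+u)+f(x-u)-2f(x)\ge0$. When $x\pm u\in K$, the fiber of $M(z)$ over $u$ has length $(2s-\Delta_uf(x))_+$. Hence
$$m(x,s)=\int_{x\pm u\in K}(2s-\Delta_uf(x))_+^p\,du .$$
If $x\pm2u\in K$, then $\Delta_uf(x)\le\frac12\Delta_{2u}f(x)\le1$. We conclude that
$$m(x,\lambda s)\ge\lambda^pm(x,s)\ \text{ for }\lambda\ge1,\qquad m(x,1)\ge2^{-d}v(x),\qquad m(x,\tfrac12)\le v(x). \tag{2.4}$$

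Let $Q(z)$ be the projection of $J(z)$ to $\mathbb R^d$. The longest fiber of $M(z)$ has length $2s(z)$, and the fibers over the projection of $\frac12M(z)$ have length at least $s(z)$. With Theorem 2.1 this gives
$$m(z)\asymp s(z)^p\,|Q(z)|,\qquad|J(z)|\asymp s(z)\,|Q(z)|. \tag{2.5}$$
Lemma 2.2 shows that $m$ is continuous, and that $s(z')/s(z)\in[1-\lambda,1+\lambda]$ for $z'\in z+\lambda M(z)$.

Finally, define the *resolution* of $f$ at $x\in\operatorname{int}K$, and its integral, by
$$r(x,t)=\max\{s\in(0,1]:m(x,s)\le t\},\qquad\Psi_f(t)=\int_Kr(x,t)^p\,dx,\qquad\Psi(t)=\sup_{f\in\mathcal F}\Psi_f(t).$$
All three are nondecreasing in $t$.

### 2.3 The Hull Estimator

The *upward hull* of a finite subset of $\mathbb R^{d+1}$ is the set $P$ of points lying in, or vertically above, its convex hull. Let $g_P(x)$ be $\inf\{y:(x,y)\in P\}$ clipped to $[0,1]$, where $\inf\emptyset=\infty$.

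---

**Algorithm 2.1: Hull Estimator**

Given $(X_i,Y_i)_{i\le n}$, set $b=\sqrt{2(d+2)\log n}$.

1. For each choice of $d+1$ design points:
   - (a) Let $I$ be the set of indices $i$ for which $X_i$ lies in their convex hull.
   - (b) Record the point $\big(\bar X_I,\ \bar Y_I+b/\sqrt{\#I}\big)$, where bars denote averages over $I$.
2. Let $P$ be the upward hull of the recorded points, and output $\hat f=g_P$.

---

The algorithm does not use $K$. Evaluating $\hat f$ at a point is a linear program with at most $n^{d+1}$ variables. Bounding a convex function from above by local averages is the principle behind the univariate confidence bands of [Düm03], and simplices spanned by design points are used in [KP22].

## 3 Analysis of the Minimax Risk

Throughout this section we write
$$\alpha=\frac p{d+2p},\qquad\theta=\frac d{d+2p},\qquad\mathcal A(t)=\sup_{f\in\mathcal F}\int_{K_t}(\det\nabla^2f)^\alpha\,dx .$$
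Thus $\theta=1-2\alpha$ and $d\alpha=p\theta$. The function $\mathcal A$ is nonincreasing.

### 3.1 Entropy and Risk

Two standard results connect geometry to risk. The first is an aggregation bound; see [JRT08].

**Theorem 3.1.** *For any finite family $\mathcal G$ of at least two functions $K\to[0,1]$, there is an estimator such that for all $f\in\mathcal F$,*
$$\mathbb E\|\hat f-f\|_2^2\le C\min_{g\in\mathcal G}\|g-f\|_2^2+\frac{C\log\#\mathcal G}n .$$

The second combines the Varshamov–Gilbert bound and Assouad's lemma; see [Tsy09, Chapter 2].

**Theorem 3.2.** *Let $h_1,\dots,h_N$ have disjoint supports and $\|h_j\|_p^p=\tau>0$, where $N\geq1$. Suppose that $g_0+\sum_j\sigma_jh_j\in\mathcal F$ for all $\sigma\in\{0,1\}^N$. Then $H_p(c(N\tau)^{1/p})\ge cN$. If $p=2$ and $n\tau\le1$, then also $R_n(K)\ge cN\tau$.*

### 3.2 The Hessian Determinant

We use the area inequality for gradients of convex functions [McC97]. For a Borel set $G\subset\operatorname{int}K$ and a Borel function $\omega\ge0$,
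$$\int_G\omega(\nabla f)\det\nabla^2f\,dx\le\int_{\partial f(G)}\omega(\zeta)\,d\zeta, \tag{3.1}$$
where $\partial f(G)$ is the set of subgradients at points of $G$.

**Lemma 3.3.** *Let $S$ be an origin-symmetric convex body with $x+S\subset K$. If $\Delta_uf(x)\le a$ for all $u\in S$, then*
$$\int_{x+S/4}(\det\nabla^2f)^\alpha\le C\,(a^p|S|)^\theta .$$

*Proof.* Let $\zeta_0$ be a subgradient at $x$, and put $h(u)=f(x+u)-f(x)-\langle\zeta_0,u\rangle$. On $S$ we have $0\le h(u)\le h(u)+h(-u)\le a$. If $u\in S/4$, $\zeta\in\partial h(u)$ and $u'\in S$, then
$$\tfrac34\langle\zeta,u'\rangle\le h(u+\tfrac34u')-h(u)\le a.$$
So $\partial f(x+S/4)\subset\zeta_0+\frac43aS^\circ$, where $S^\circ$ is the polar body. Theorem 2.1 gives $|S^\circ|\le C/|S|$. By (3.1) and Hölder's inequality, the integral is at most $C|S|^{1-\alpha}(a^d/|S|)^\alpha=C(a^p|S|)^\theta$. ∎

### 3.3 Counting Macbeath Regions

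Let $\Sigma(t)=\{z\in U:m(z)=t\}$. The next two lemmas adapt the economic cap covering of Bárány and Larman [BL88] from volume to mass.

**Lemma 3.4.** *There is $t_0=t_0(d,p)>0$ such that, whenever $z\in U$ and $m(z)\le t\le t_0$, some $z'\in\Sigma(t)$ satisfies $z+M(z)\subset z'+3D\,M(z')$.*

*Proof.* Let $x_0$ be the center of the John ellipsoid of $K$, so that $v(x_0)\ge d^{-d}$. By (2.4), the point $z_0=(x_0,2)\in U$ has $m(z_0)\ge(2d)^{-d}$. Take $t_0<(3D)^{-d-p}(2d)^{-d}$.

By continuity, the segment from $z$ to $z_0$ contains a point $z'\in\Sigma(t)$. If $\phi_{z'}(z_0)\le1$, then (2.3) would give $m(z_0)\le(3D)^{d+p}t$, contrary to the choice of $t_0$. So $\phi_{z'}(z_0)>1=\phi_{z'}(z')$. As $\phi_{z'}$ is affine, $\phi_{z'}(z)\le1$, and (2.3) applies. ∎

For $t\le t_0$, a *$t$-net* for $f$ is a maximal set $Z\subset\Sigma(t)$ such that the regions $z+\eta M(z)$, $z\in Z$, are pairwise disjoint. These regions have mass $\eta^{d+p}t$ and lie in $K\times[0,4]$. So nets exist and $\#Z\le C/t$. They are nonempty by Lemma 3.4.

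By maximality, for every $z'\in\Sigma(t)$ there is $z\in Z$ for which the conclusions of Corollary 2.3 hold. Together with Lemma 3.4, this shows that
$$\text{every }z\in U\text{ with }m(z)\le t\text{ has some }\bar z\in Z\text{ with }z+M(z)\subset\bar z+CM(\bar z). \tag{3.2}$$

**Lemma 3.5.** *Every $t$-net $Z$ for $f$ satisfies $t\,\#Z\asymp\Psi_f(t)$.*

*Proof.* For $x\in\operatorname{int}K$, apply (3.2) to $z=(x,f(x)+r(x,t))$. Some set $\bar z+CM(\bar z)$ then has a fiber over $x$ of length at least $r(x,t)$. Integrating over $x$ gives
$$\Psi_f(t)\le\sum_{\bar z\in Z}\mu(CM(\bar z))\le Ct\,\#Z.$$

Conversely, let $z\in Z$ and $z'=(x',y')\in z+\eta M(z)$. Lemma 2.2 gives $s(z')\le4$ and $m(z')\le2^{d+p}t$. With $\Lambda=2^{d+2}$, it follows from (2.4) that $s(z')/\Lambda\le1$ and $m(x',s(z')/\Lambda)\le t$. Hence $s(z')\le\Lambda r(x',t)$. The disjoint regions $z+\eta M(z)$ therefore lie between the graphs of $f$ and $f+\Lambda r(\cdot,t)$. Superadditivity gives $\eta^{d+p}t\,\#Z\le\Lambda^p\Psi_f(t)$. ∎

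The function $f$ may be piecewise affine, so small bumps added to it need not preserve convexity. We next replace it by a function that is strongly convex on a comparable number of disjoint ellipsoids.

**Definition 3.1 (Curved cells).** A function $g\in\mathcal F$ is *$a$-curved* on an ellipsoid $G=x_0+Q\subset K$ centered at $x_0$ if $g(x)-a\|x-x_0\|_Q^2$ is convex on $G$. Here $\|\cdot\|_Q$ is the norm with unit ball $Q$. Let $N(t)$ be the largest number of pairwise disjoint ellipsoids $G_j\subset K$ on which a single $g\in\mathcal F$ is $a_j$-curved with $a_j^p|G_j|=t$.

Taking a second difference along a diameter of $G$ shows that $a\le1$. A function that is $a$-curved is also $a'$-curved for every $a'\le a$.

**Lemma 3.6.** *There is $c_1=c_1(d,p)\in(0,1]$ such that every $t$-net $Z$ satisfies $\#Z\le CN(c_1t)$.*

*Proof.* Draw an arc from $z\in Z$ to $z'\in Z\setminus\{z\}$ when $\phi_z(z')\le12$. By (2.3), the regions $z'+\eta M(z')$ of the out-neighbors of $z$ lie in a set of mass $Ct$. They are disjoint and each has mass $\eta^{d+p}t$, so every out-degree is at most $C$. By Turán's theorem there are $z_1,\dots,z_L\in Z$, with $L\ge c\,\#Z$, such that the functions $\phi_i=\phi_{z_i}$ satisfy $\phi_i(z_j)>12$ for all $i\ne j$.

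Write $z_j=(x_j,y_j)$ and $Q_j=Q(z_j)$. Letting $z'$ tend vertically to infinity in (2.2) shows that $\phi_j$ is strictly increasing in $y$. Thus $\phi_j(x,y)=(y-\ell_j(x))/b_j$ with $\ell_j$ affine and $b_j>0$. The inequality $\phi_j(x_j,f(x_j))\ge0$ says that $b_j\ge s(z_j)$. Define the convex functions
$$g_j(x)=\ell_j(x)+b_j\left(2+\frac1{2D}\sqrt{1+\|x-x_j\|_{Q_j}^2}\right).$$
For $(x,y)\in E$, inequality (2.2) gives $\|x-x_j\|_{Q_j}\le D(1+\phi_j(x,y))$. The quantity in parentheses is therefore greater than $2$ and at most $3+\phi_j(x,y)/2$. So for $(x,y)\in E$,
$$\phi_j(x,y)\le2\ \Rightarrow\ g_j(x)>y,\qquad\quad\phi_j(x,y)\ge6\ \Rightarrow\ g_j(x)\le y. \tag{3.3}$$

Let $y_*=2+14D$. The last coordinate is at most $2$ on $J(z_j)$, so $\|(x,y_*)-z_j\|_{z_j}\ge7D$ for every $x\in K$. By (2.2) and (3.3), $g_j\le y_*$ on $K$. Hence
$$g=y_*^{-1}\max\{f,g_1,\dots,g_L\}\in\mathcal F .$$

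Let $G_j=x_j+\frac12Q_j$. For $x\in G_j$, choose $y$ with $(x,y)\in z_j+\frac12J(z_j)$. By (2.1), $\phi_j(x,y)\le3/2$ and $\phi_i(x,y)\ge6$ for $i\ne j$. Then (3.3) gives
$$g_j(x)>y\ge\max\Big\{f(x),\ \max_{i\ne j}g_i(x)\Big\}.$$
It follows that the $G_j$ are pairwise disjoint and that $g=g_j/y_*$ on $G_j$.

The Hessian of $\sqrt{1+|u|^2}$ is at least $\frac12I$ when $|u|\le\frac12$. Since $b_j\ge s(z_j)$, the function $g$ is $c\,s(z_j)$-curved on $G_j$. Finally, $s(z_j)^p|G_j|\asymp t$ by (2.5). ∎

**Theorem 3.7.** *There is $t_1=t_1(d,p)\in(0,t_0]$ such that for all $t\le t_1$,*
$$\Psi(t)/t\asymp N(t)\asymp t^{-\theta}\mathcal A(t).$$
*In this range $N(t)\ge1$ and $\mathcal A(t)\ge c$.*

*Proof.* We first establish three inequalities for $t\le t_0$:
$$\Psi(t)\le CtN(c_1t),\qquad N(t)\le Ct^{-\theta}\mathcal A(2^{-d}t),\qquad\mathcal A(2^dt)\le Ct^{\theta-1}\Psi(t). \tag{3.4}$$
The first follows from Lemmas 3.5 and 3.6.

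For the second, let $g$ be $a$-curved on $G$ with $a^p|G|=t$. Then $\det\nabla^2g\ge ca^d|G|^{-2}$ almost everywhere on $G$. On the concentric ellipsoid of half the size, $v\ge2^{-d}|G|\ge2^{-d}t$, because $a\le1$. This smaller ellipsoid contributes at least $c|G|(a^d|G|^{-2})^\alpha=ct^\theta$ to the integral of $(\det\nabla^2g)^\alpha$. Summing over the $N(t)$ disjoint cells gives the inequality.

For the third, let $Z$ be a $t$-net for $f$ and let $x\in K_{2^dt}$. By (2.4), $m(x,1)\ge t$, so a point of $\Sigma(t)$ lies above $x$. By Corollary 2.3, $x$ belongs to the projection of $z+\frac14M(z)$ for some $z\in Z$. Apply Lemma 3.3 with $S$ the projection of $M(z)$ and $a=2s(z)$. By (2.5), the integral of $(\det\nabla^2f)^\alpha$ over the projection of $z+\frac14M(z)$ is at most $Ct^\theta$. Summing over $Z$ and using Lemma 3.5 completes the proof of (3.4).

Now let $t\le t_1=2^{-d}c_1t_0$. Since $\Psi$ is nondecreasing, the last two inequalities in (3.4) bound both $N(t)$ and $t^{-\theta}\mathcal A(t)$ by $C\Psi(t)/t$. In the other direction,
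$$\Psi(t)\le\Psi(t/c_1)\le CtN(t),\qquad\Psi(t)\le\Psi(2^dt/c_1)\le CtN(2^dt)\le Ct^{1-\theta}\mathcal A(t).$$
Nets are nonempty, so $\Psi(t)\ge ct$. Hence $N(t)\ge1$ and $\mathcal A(t)\ge\mathcal A(t_1)\ge c$. ∎

### 3.4 Coding a Convex Function

One point from each region of a net determines $f$ up to its resolution.

**Lemma 3.8.** *Let $Z$ be a $t$-net for $f$. Let $P\subset E$ be an upward hull that meets $z+\eta M(z)$ for every $z\in Z$. Then $0\le g_P-f\le C\,r(\cdot,t)$ on $\operatorname{int}K$, and hence $\|g_P-f\|_p^p\le C\Psi(t)$.*

*Proof.* We claim that $P$ contains every $z\in U$ with $m(z)\ge3^{d+p}t$. Suppose it does not contain such a $z$. Then a nonconstant affine function $\psi$ satisfies $\psi\ge\psi(z)$ on $P$. Since $P$ contains an upward ray, $\psi$ is nondecreasing in $y$. It therefore attains its minimum over $E$ at a point $z_0$ of the compact set $E\cap\{y\le1\}$. As $z$ is interior, we may normalize so that $\psi(z_0)=0$ and $\psi(z)=1$.

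For $0<\lambda\le1$, let $z_\lambda=z_0+\lambda(z-z_0)\in U$. Convexity gives $M(z_\lambda)\supset\lambda M(z)$, so $m(z_{1/3})\ge t$. By (2.1),
$$z_\lambda+M(z_\lambda)\subset(K\times[0,4])\cap\{0\le\psi\le2\lambda\},$$
so $m(z_\lambda)\to0$ as $\lambda\to0$. Hence $z_\lambda\in\Sigma(t)$ for some $\lambda\le1/3$. By Corollary 2.3, the set $z_\lambda+M(z_\lambda)$ contains $z'+\eta M(z')$ for some $z'\in Z$, and thus a point of $P$. At that point $\psi\le2/3$, a contradiction. This proves the claim.

We have $g_P\ge f$ because $P\subset E$. Put $s=3^{(d+p)/p}r(x,t)$. If $f(x)+s\ge1$, then $g_P(x)\le f(x)+s$ trivially. Otherwise $r(x,t)<1$, so $m(x,r(x,t))=t$. Then (2.4) gives $m(x,s)\ge3^{d+p}t$, and the claim gives $g_P(x)\le f(x)+s$. ∎

Writing down each of these points separately would cost about $\log(1/t)$ bits per point. We reduce this to a constant by arranging nets at all scales in a tree. Hierarchies of Macbeath ellipsoids have been used as search structures for a known body [AFM17, AM18]. Here the decoder does not know the epigraph, so the ellipsoids themselves must be transmitted.

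**Theorem 3.9 (Entropy).** *Let $t\le t_1$ and $\epsilon(t)=(t^{1-\theta}\mathcal A(t))^{1/p}$. Then*
$$H_p(C\epsilon(t))\le Ct^{-\theta}\mathcal A(t)\qquad\text{and}\qquad H_p(c\,\epsilon(t))\ge c\,t^{-\theta}\mathcal A(t).$$

*Proof.* Fix $f\in\mathcal F$. Choose $L\geq0$ with $2^Lt\in(t_1/2,t_1]$, and let $Z_i$ be a $2^it$-net for $f$, for $0\le i\le L$. By Lemma 3.5, Theorem 3.7 and the monotonicity of $\mathcal A$,
$$\sum_{i=0}^L\#Z_i\le C\sum_{i=0}^L(2^it)^{-\theta}\mathcal A(2^it)\le Ct^{-\theta}\mathcal A(t). \tag{3.5}$$

We form a tree on these points together with an extra root. For $i<L$, the parent of $z\in Z_i$ is a point $\bar z\in Z_{i+1}$ given by (3.2). The parent of each point of $Z_L$ is the root. To each $z$ we attach an affine map $T_z$ of $\mathbb R^D$ with $T_z(B)=z+J(z)$. To the root we attach a fixed affine map of $B$ onto the John ellipsoid of $K\times[0,4]$. This last map does not depend on $f$.

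Every node $z$ with parent $\bar z$ satisfies
$$T_{\bar z}^{-1}T_z\in\mathcal T:=\{T\text{ affine}:\ T(B)\subset CB,\ |\det T|\ge c\}.$$
Indeed, if $\bar z$ is not the root, the containment follows from (3.2) and Theorem 2.1. Comparing longest fibers in (3.2) gives $s(z)\le Cs(\bar z)$, so by (2.5),
$$|J(z)|\asymp m(z)s(z)^{1-p}\ge c\,m(\bar z)s(\bar z)^{1-p}\asymp|J(\bar z)|.$$
If $\bar z$ is the root, we use $z+J(z)\subset K\times[0,4]$ and $|J(z)|\ge ct_1$, which holds since $s(z)\le2$.

The set $\mathcal T$ is a compact subset of the affine group. Fix a compact neighborhood $\mathcal V$ of the identity in that group such that $|V(0)|\le\eta$ for all $V\in\mathcal V$. By compactness of $\mathcal V^{-1}\mathcal T$, there is a finite set $\Gamma$, depending only on $d$ and $p$, that meets $T\mathcal V$ for every $T\in\mathcal V^{-1}\mathcal T$.

We now define approximations $\hat T_z\in T_z\mathcal V$, starting with the exact map at the root. If $\hat T_{\bar z}\in T_{\bar z}\mathcal V$, then $\hat T_{\bar z}^{-1}T_z\in\mathcal V^{-1}\mathcal T$. So there is $\gamma_z\in\Gamma$ with
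$$\hat T_z:=\hat T_{\bar z}\,\gamma_z\in T_z\mathcal V .$$
The error stays in $\mathcal V$ at every depth, and in particular $\hat T_z(0)\in z+\eta J(z)$.

The abstract tree with its labels $\gamma_z$ determines all the points $\hat T_z(0)$. Their upward hull $P$ satisfies the hypotheses of Lemma 3.8, so $\|g_P-f\|_p\le C\epsilon(t)$ by Theorem 3.7. There are at most $(4\,\#\Gamma)^j$ labeled rooted trees with $j$ edges. With (3.5), this proves the upper bound.

For the lower bound, take $g$, $G_j$ and $a_j$ attaining $N(t)$. Fix a nonzero $C^2$ function $\beta$ with compact support in the open unit ball, with $0\le\beta\le1$ and $\nabla^2\beta\succeq-I$. Let $\beta_j$ be its composition with an affine map of $G_j$ onto $B$. The functions
$$\tfrac12g+\sum_j\sigma_j\,\tfrac12a_j\beta_j,\qquad\sigma\in\{0,1\}^{N(t)}, \tag{3.6}$$
are locally convex, hence convex, and take values in $[0,1]$. Also $\|\frac12a_j\beta_j\|_p^p=c_2t$ for a constant $c_2\in(0,1]$. Theorems 3.2 and 3.7 finish the proof. ∎

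### 3.5 Evaluating the Functional

We first compare $\mathcal A$ with the function $w$.

**Lemma 3.10.** *For $t\le t_1$,*
$$c\sup_{u\ge t}u^{\theta-1}w(u)\le\mathcal A(t)\le C\int_t^\infty u^{\theta-2}w(u)\,du .$$

*Proof.* By (2.4), $r(x,u)\ge\frac12$ whenever $v(x)\le u$. So $\Psi(u)\ge2^{-p}w(u)$. For $t\le u\le t_1$, Theorem 3.7 gives $\mathcal A(t)\ge\mathcal A(u)\ge cu^{\theta-1}w(u)$. For $u>t_1$, the same bound follows from $\mathcal A(t)\ge c$.

For the upper bound we use the regions $M_K(x)=(K-x)\cap(x-K)$. In the layer $\{u\le v\le2u\}$, take a maximal set of points $x$ whose regions $x+\eta M_K(x)$ are disjoint. By Lemma 2.2 these regions lie in $\{v\le2^{d+1}u\}$, so there are at most $Cw(2^{d+1}u)/u$ of them. By Corollary 2.3 the sets $x+\frac14M_K(x)$ cover the layer. By Lemma 3.3 with $a=2$, each contributes at most $Cu^\theta$ to the integral of $(\det\nabla^2f)^\alpha$. The layer thus contributes at most $Cu^{\theta-1}w(2^{d+1}u)$. Sum over $u=t,2t,4t,\dots$ and use that $w$ is nondecreasing. ∎

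**Corollary 3.11.** *For a $d$-simplex $S$ of any volume and a convex $f:S\to[0,1]$, we have $\int_S(\det\nabla^2f)^\alpha\le C|S|^\theta$.*

*Proof.* Both sides scale alike under affine maps, so we may take $S=K$. Let $x$ have barycentric coordinates $\lambda_0\ge\dots\ge\lambda_d$. Each $\lambda_i$ with $i\ge1$ can be varied independently by up to $\lambda_i/d$ without leaving $S$. Hence $v(x)\ge c\prod_{i\geq0}\lambda_i$, and $v^{-\gamma}$ is integrable for $\gamma=1-\theta/2$. Markov's inequality gives $w(u)\le C\min\{1,u^\gamma\}$. Now let $t\to0$ in Lemma 3.10. ∎

At the critical exponent, Lemma 3.10 only places $\mathcal A(t)$ for the ball between $1$ and $\log(1/t)$. The next two lemmas find the correct power of the logarithm. All our quantities are invariant under volume-preserving affine maps, so we may assume $cB\subset K\subset CB$.

**Lemma 3.12.** *For $f\in\mathcal F$ and $0<\delta\le\frac12$,*
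$$\int_{(1-\delta)K}(\det\nabla^2f)^\alpha\le\begin{cases}C\log^\alpha(1/\delta),&\alpha=1/(d+1),\\ C\delta^{1-\alpha(d+1)},&\alpha>1/(d+1).\end{cases}$$

*Proof.* On each line, $f$ has total variation at most $2$. So $W=1+|\nabla f|$ satisfies $\int_KW\le C$. For $x\in(1-\delta)K$ we have $x+c\delta B\subset K$, so subgradients at $x$ have norm at most $C/\delta$. By Hölder's inequality and (3.1),
$$\int_{(1-\delta)K}(\det\nabla^2f)^\alpha\le\left(\int_{(1-\delta)K}W^{1-1/\alpha}\det\nabla^2f\right)^{\alpha}\left(\int_KW\right)^{1-\alpha}\le C\left(\int_{|\zeta|\le C/\delta}(1+|\zeta|)^{1-1/\alpha}\,d\zeta\right)^{\alpha}.$$
The last integral is at most $C\log(1/\delta)$ in the first case, and at most $C\delta^{1/\alpha-d-1}$ in the second. ∎

**Lemma 3.13.** *Let $\Omega$ be a convex body with $C^2$ boundary and $0\in\operatorname{int}\Omega$. There is $c_\Omega>0$ such that for every $0<\delta\le\frac18$, some convex $f:\Omega\to[0,1]$ satisfies*
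$$\int_{(1-2\delta)\Omega}(\det\nabla^2f)^{1/(d+1)}\ge c_\Omega\log^{1/(d+1)}(1/\delta).$$

*Proof.* Let $q$ be the square of the gauge of $\Omega$. It is convex, homogeneous of degree two, and $C^2$ away from the origin. Let $\rho=\max_{x\in\Omega}|x|$. The function $q-|x|^2/\rho^2$ is nonnegative and vanishes at a farthest point of $\Omega$. So $\nabla^2q\succ0$ there, and $\det\nabla^2q$ is bounded away from zero on an open cone.

Put $\Lambda=\log(1+1/\delta)$ and $f=\chi(q)$, where $\chi(q)=\Lambda^{-1}\log\frac{1+\delta}{1+\delta-q}$. Then $f$ is convex with values in $[0,1]$ on $\Omega$. Homogeneity gives $\nabla q=(\nabla^2q)x$ and $\langle x,\nabla q\rangle=2q$. Therefore $\nabla^2f=\nabla^2q\,(\chi'I+\chi''x\nabla q^T)$, and
$$\det\nabla^2f=(\chi')^{d-1}(\chi'+2q\chi'')\det\nabla^2q\ge\frac{2q\det\nabla^2q}{\Lambda^d(1+\delta-q)^{d+1}} .$$
Integrating over the cone with radial coordinate $\tau=\sqrt q$, we obtain the lower bound
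$$c_\Omega\,\Lambda^{-d/(d+1)}\int_{1/2}^{1-2\delta}\frac{d\tau}{1+\delta-\tau^2}.$$
The remaining integral is at least $c\Lambda$. ∎

### 3.6 Proofs of the Main Theorems

*Proof of Theorem 1.* Take $p=2$ and $t=1/n$, so that $1-\theta=4/(d+4)$. Applying Theorem 3.1 to the cover of Theorem 3.9 gives
$$R_n(K)\le C\epsilon(t)^2+Ct\cdot t^{-\theta}\mathcal A(t)\le Ct^{1-\theta}\mathcal A(t).$$
Applying Theorem 3.2 to the family (3.6) gives $R_n(K)\ge ctN(t)\ge ct^{1-\theta}\mathcal A(t)$. The bounds in terms of $w$ now follow from Lemma 3.10. ∎

*Proof of Theorem 2.* Let $p=d/(d-1)$, so that $\alpha=1/(d+1)$. Suppose $x$ has gauge $1-\delta$ with $\delta<\frac12$. A linear function that is at most $1$ on $K$ and equals $1-\delta$ at $x$ is at least $1-2\delta$ on $K\cap(2x-K)$. That set therefore avoids the interior of $(1-2\delta)K$, and $v(x)\le2d\delta$. Also $v(x)\ge c\delta^d$, since $x+c\delta B\subset K$. Hence for small $t$,
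$$(1-Ct^{1/d})K\subset K_t\subset\Big(1-\frac t{2d}\Big)K .$$
Lemma 3.12 gives $\mathcal A(t)\le C\log^\alpha(1/t)$. If $\partial K$ is $C^2$, Lemma 3.13 gives $\mathcal A(t)\ge c_K\log^\alpha(1/t)$.

When $d=2$ we have $p=2$, and the claims about the risk follow from Theorem 1. For the entropy, put $\bar\epsilon(t)=(t^{1-\theta}\log^\alpha(1/t))^{1/p}$. Since $d/(2p)=\theta/(1-\theta)$ and $\alpha/(1-\theta)=\frac12$,
$$t^{-\theta}\log^\alpha(1/t)=\bar\epsilon(t)^{-d/2}\sqrt{\log(1/t)} .$$
The function $\bar\epsilon$ is continuous and tends to zero with $t$, and $\log(1/t)\asymp\log(1/\bar\epsilon(t))$ for small $t$. Both entropy claims now follow from Theorem 3.9. ∎

*Proof of Theorem 3.* Let $p=2$, $K\in\mathcal P_k$ and $\delta=\frac12k^{-2/(d-1)}$. The boundary of $K$ is tiled by at most $(d+1)k$ simplices. So the shell $K\setminus(1-\delta)K$ is tiled by at most that many frusta over simplices, and hence by at most $Ck$ simplices of total volume at most $d\delta$. By Corollary 3.11 and Hölder's inequality, the shell contributes at most
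$$Ck^{1-\theta}\delta^\theta\le Ck^{\frac{2(d-2)}{(d-1)(d+4)}}$$
to the integral in Theorem 1. By Lemma 3.12, the set $(1-\delta)K$ contributes at most $C\log^{1/3}k$ when $d=2$. When $d\ge3$ it contributes at most $C\delta^{-(d-2)/(d+4)}$, which has the same order as the bound for the shell.

For the upper bounds that do not involve $k$, the case $d=2$ is in Theorem 2. Let $d\ge3$. Lemma 2.4, applied to $K$, shows that each interior point $x$ lies in a cap of volume at most $Cv(x)$. The union of all caps of volume at most $u$ has volume at most $Cu^{2/(d+1)}$ [BL88]. Thus $w(u)\le Cu^{2/(d+1)}$, and Theorem 1 gives $R_n(K)\le Cn^{-2/(d+1)}$.

For the lower bounds, let $\delta\le\frac18$ and let $K$ be the convex hull of a maximal $\sqrt\delta$-separated subset of the unit sphere. Then $(1-\delta)B\subset K\subset B$, and every facet has diameter at most $C\sqrt\delta$. Each vertex therefore shares facets with at most $C$ other vertices. Triangulating the boundary without new vertices and coning from the origin uses at most $C\delta^{-(d-1)/2}$ simplices. This is at most $k$ once $\delta\ge Ck^{-2/(d-1)}$. Rescaling $K$ to volume one changes $v$, $w$ and the integrals only by bounded factors.

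If $d=2$, take $\delta=C\max\{k^{-2},n^{-1/2}\}$. Then $v\ge c\delta^2\ge1/n$ on $(1-2\delta)B$. Restricting the function of Lemma 3.13, with $\Omega=B$, to $K$ gives $\mathcal A(1/n)\ge c\log^{1/3}(1/\delta)$, as required.

If $d\ge3$, take $\delta=\max\{Ck^{-2/(d-1)},n^{-2/(d+1)}\}$. For $x\in K\setminus(1-2\delta)B$, the set $K\cap(2x-K)$ lies in a cap of $B$ of depth $4\delta$. Hence $w(u)\ge c\delta$ for $u=C\delta^{(d+1)/2}\ge1/n$. Theorem 1 gives
$$R_n(K)\ge c\,n^{-4/(d+4)}\delta^{-(d-2)/(d+4)},$$
which is the required bound.

If the chosen $\delta$ exceeds $\frac18$, then $k\le C$, and the claim follows from $\mathcal A(1/n)\ge c$ for a simplex. ∎

*Proof of Theorem 4.* Let $p=2$ and $t=C_0\log n/n$, where $C_0$ is a large constant. For $n\geq C$ we have $t\le t_1$. Let $Z$ be a $t$-net for $f$.

Conditionally on the design, each average $\bar\xi_I$ is Gaussian with variance $1/\#I$. By a union bound, with probability at least $1-2/n$, all sets $I$ used by the algorithm satisfy $|\bar\xi_I|\le b/\sqrt{\#I}$. On this event Jensen's inequality puts every recorded point in $E$, so $P\subset E$.

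Fix $z=(x,y)\in Z$ and let $G=x+\eta Q(z)$. By (2.5), $|G|\ge ct/s(z)^2\ge ct$. There are ellipsoids $G_0,\dots,G_{d+1}\subset G$, each of volume $c|G|$, such that any simplex with one vertex in each of $G_1,\dots,G_{d+1}$ contains $G_0$. To see this, map $G$ to a ball and take small balls around the center and the vertices of a regular simplex inside it.

For large $C_0$, Chernoff's bound shows that each $G_j$ contains at least $n|G_j|/2$ design points, except with probability $n^{-2}$. Since $\#Z\le Cn$, this holds for all $z$ and $j$ with probability at least $1-C/n$. The algorithm then uses a set $I$ such that $X_i\in G$ for all $i\in I$ and $\#I\ge cC_0\log n/s(z)^2$. Increasing $C_0$ if necessary, we have $2b/\sqrt{\#I}\le s(z)/2$.

For $i\in I$, choose $y_i$ with $(X_i,y_i)\in z+\eta J(z)$. Then $y_i-f(X_i)\ge(1-\eta)s(z)\ge s(z)/2$. Averaging gives
$$\bar Y_I+\frac b{\sqrt{\#I}}\le\frac1{\#I}\sum_{i\in I}f(X_i)+\frac{2b}{\sqrt{\#I}}\le\bar y_I .$$
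So the point $(\bar X_I,\bar y_I)\in z+\eta J(z)$ belongs to $P$, and Lemma 3.8 applies. The loss is at most $1$ on the exceptional events. By Theorem 3.7, the monotonicity of $\mathcal A$ and Theorem 1,
$$\mathbb E\|\hat f-f\|_2^2\le C\Psi(t)+\frac Cn\le Ct^{4/(d+4)}\mathcal A(1/n)\le C(\log n)^{4/(d+4)}R_n(K).\qquad\blacksquare$$

## 4 Conclusion

The minimax risk and the metric entropy of bounded convex functions on any convex body are governed by one variational quantity: the largest integral of a power of the Hessian determinant over a floating body. Evaluating it closes the logarithmic gaps for smooth planar domains and for the critical entropy exponent, and gives the worst-case dependence on the number of simplices in a polytope. The constants in the characterization are uniform over all bodies, although we have not tried to control their growth with the dimension. The estimator that attains the exact rate aggregates exponentially many functions. We do not know whether an estimator running in time $n^{O(d)}$ can avoid the factor $(\log n)^{4/(d+4)}$ on every body.
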